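\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{const}{Coding Scheme}
\DeclareMathOperator{\codim}{codim}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Separation by G\'acs-K\"orner Common Information
in Acyclic Networks: A Proof by Edge Deletion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two correlated finite memoryless sources are to be multicast over an acyclic network. Salamatian, Cohen and M\'edard proposed splitting them into their G\'acs-K\"orner common part and two private parts, and transmitting these as independent messages. They showed that three min-cut inequalities decide whether this is possible. Their proof is a reduction to the multi-source network coding theorem.

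We give a direct proof which uses neither a network coding theorem nor a theorem on flows. It is a single induction: send one symbol over an edge, delete the edge, and check that every cut can still receive as much as it lacks. The resulting network codes are linear and have zero error. The same argument gives the exact conditions for any number of sources.
\end{abstract}

\begin{IEEEkeywords}
Network Coding, Common Information, Source-Network Separation
\end{IEEEkeywords}

\section{Introduction}

The limits of multicasting correlated sources over an acyclic network are given by min-cut conditions \cite{ACLY,SY,Han}. Reaching these limits may require a joint design of the source code and the network code \cite{RJCE}, and joint decoding is expensive. Salamatian, Cohen and M\'edard \cite{SCM} proposed a way to keep the two codes apart. Both senders extract the G\'acs-K\"orner common part $K$ of the sources $X$ and $Y$ \cite{GK}. The network then carries three messages, of rates $H(X|K)$, $H(Y|K)$ and $H(K)$, and treats them as independent. The main theorem of that work \cite[Theorem~2]{SCM} characterizes the networks on which this scheme succeeds.

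The proof in \cite{SCM} adds three nodes to the network, evaluates seven min-cuts, applies the multi-source coding theorem, and discards four redundant inequalities. The existence of a code, which is the substance of the result, comes from the quoted theorem. A complete proof must therefore include one of the known arguments for multicast. These proceed by random coding \cite{ACLY,Han}, by edge-disjoint paths \cite{KM,Jaggi}, or by generic linear codes \cite{LYC,YLCZ}.

\subsection{Main Contribution}

We replace both the reduction and the theorem behind it by one short induction, Lemma~\ref{lem}. Beyond the notion of dimension, it needs only the fact that a proper subspace contains at most a fraction $1/|\F|$ of a finite vector space over $\F$. Table~\ref{tab} compares this with the existing routes.

The entire proof, in both directions and including the cases of equality, consists of the proofs of Lemma~\ref{lem} and Theorem~\ref{thm}. The setting is that of \cite{SCM}: finite alphabets, and a finite acyclic network with integer capacities. The assumption in \cite{SCM} that the multicast problem is feasible is not needed. The results which follow Theorem~\ref{thm}, on exact message lengths, compression, and more than two sources, are supplements.

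The contribution is the proof. The statement of Lemma~\ref{lem} is a form of the known multicast theorem for linearly correlated sources \cite{Ho,Milo}. Our argument combines the choice of coding vectors of Li, Yeung and Cai \cite{LYC} with an invariant which Durand de Gevigney, Nguyen and Szigeti \cite{DNS} used to pack arborescences. Section~\ref{sec:comp} explains what is taken from each, and which of their steps become unnecessary.

\begin{table*}
\renewcommand{\arraystretch}{1.3}
\centering
\caption{Ways to obtain the network code required by the separation theorem.}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
Route & Steps & Code \\ \hline
Random coding \cite{ACLY,Han} &
random edge maps, collision estimate for each cut, union bound &
nonlinear, vanishing error \\ \hline
Disjoint paths \cite{KM,Jaggi} &
Menger's theorem, then determinants or bases carried along the paths &
linear, zero error \\ \hline
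Generic codes \cite{LYC,YLCZ} &
super-source, greedy construction, proof of genericity, induction to find a cut &
linear, zero error \\ \hline
Lemma~\ref{lem} &
one induction on the edges &
linear, zero error \\ \hline
\end{tabular}
\end{table*}

\section{Background and Notations}

A network $G=(V,E,C)$ is a finite acyclic directed graph in which edge $e$ carries $C(e)\in\mathbb{N}$ bits per unit of time. It has a nonempty set of terminals, and senders which are not terminals. We describe a cut by its receiving side: a \emph{cut} is a set $S\subseteq V$ containing at least one terminal. Let $\delta(S)$ be the total capacity of the edges entering $S$. For a set $A$ of senders, the smallest min-cut from $A$ to a terminal is
\begin{equation}\label{eq:rho}
\rho_G(A)=\min\{\delta(S): S \text{ is a cut},\ S\cap A=\emptyset\}.
\end{equation}
The network $G^n$ has capacities $nC(e)$ and represents $n$ units of time. In a \emph{code} on $G^n$, the bits on each edge are a function of the messages held by its tail and of the bits entering its tail. Every terminal estimates all the messages.

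\begin{definition}
Suppose each message $i$ is held by a prescribed set of senders. The rates $(R_i)$ are \emph{supported} if, for all large $n$, there are codes on $G^n$ for independent uniform messages of $nR_i+o(n)$ bits, with error probability tending to zero.
\end{definition}

\textbf{G\'acs-K\"orner Common Information:} The senders $s_x$ and $s_y$ observe the two components of i.i.d.\ copies of a pair $(X,Y)\sim p_{X,Y}$ of finite random variables. Form the bipartite graph which joins $x$ to $y$ when $p_{X,Y}(x,y)>0$. The common part $K$ is the connected component in which $(X,Y)$ falls. We use only that $K$ is a function of $X$ and also a function of $Y$.

\section{Separation of Source and Network Coding}

\subsection{Fundamental Limits}

In this subsection each edge carries one symbol of a finite field $\F$, parallel edges are allowed, and $\delta(S)$ counts the edges entering $S$. The data is a vector $w\in\F^d$. Each node $v$ has a subspace $U_v\subseteq\F^d$, and knows the symbol $f\cdot w$ for every $f\in U_v$. Put $U_S=\sum_{v\in S}U_v$. Then $\codim U_S=d-\dim U_S$ is the number of symbols which the nodes of $S$, taken together, still lack.

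\begin{lemma}\label{lem}
Let the network be acyclic and let $|\F|\ge 2^{|V|}$. If
\begin{equation}\label{eq:inv}
\codim U_S\le\delta(S)\quad\text{for every cut } S,
\end{equation}
then some linear code delivers $w$ to every terminal.
\end{lemma}

\noindent\textbf{Proof:}
We use induction on the number of edges. If there are none, \eqref{eq:inv} with $S=\{t\}$ gives $U_t=\F^d$ for each terminal $t$.

Otherwise, by acyclicity, there is an edge $e=(u,v)$ such that no edge enters $u$. Choose $f\in U_u$ such that $f\notin U_S$ for every cut $S$ with $U_u\not\subseteq U_S$. This is possible because there are fewer than $|\F|$ such cuts, and each excludes a proper subspace of $U_u$, hence at most a fraction $1/|\F|$ of it.

Send $f\cdot w$ over $e$, replace $U_v$ by $U_v+\F f$, and delete $e$. By induction, it suffices to check that \eqref{eq:inv} still holds. No codimension increases, so consider a cut $S$ entered by $e$, for which $\delta(S)$ drops by one. If $U_u\not\subseteq U_S$, then $f\notin U_S$, and $\codim U_S$ drops by one too. If $U_u\subseteq U_S$, then before the step we had
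\[
\codim U_S=\codim U_{S\cup\{u\}}\le\delta(S\cup\{u\})\le\delta(S)-1,
\]
since adding $u$ to $S$ removes $e$ from the entering edges and creates no new ones. \qed

\subsection{The case of two sources}

\begin{const}[Source decomposition \cite{SCM}]\leavevmode
\begin{itemize}
\item Both senders compute $K^n$ and compress it into the same message, of rate $R_0=H(K)$.
\item Sender $s_x$ compresses $X^n$ given $K^n$ into a message of rate $R_x=H(X|K)$. Sender $s_y$ does the same with $Y^n$, at rate $R_y=H(Y|K)$.
\item The three messages are multicast by a network code designed for independent messages.
\end{itemize}
\end{const}

Accordingly, $(G,p_{X,Y})$ is \emph{feasible by source decomposition} if $(R_x,R_y,R_0)$ is supported when the three messages are held by $s_x$, by $s_y$, and by both senders, respectively. In \cite{SCM} the messages start at three extra nodes, joined to these senders by edges of infinite capacity. This is the same requirement, because an extra node can do no better than forward its message.

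\begin{theorem}[{\cite[Theorem 2]{SCM}}]\label{thm}
For an acyclic network $G$ and finite sources as above, $(G,p_{X,Y})$ is feasible by source decomposition if and only if
\begin{equation}\label{eq:main}
\begin{aligned}
H(X|K)&\le\rho_G(s_x),\\
H(Y|K)&\le\rho_G(s_y),\\
H(X|K)+H(Y|K)+H(K)&\le\rho_G(s_x,s_y).
\end{aligned}
\end{equation}
Moreover, under \eqref{eq:main}, each $G^n$ has a zero-error linear code for messages of $nR_i-O(1)$ bits, $i\in\{x,y,0\}$.
\end{theorem}

The reason for having three inequalities is that a cut lacks the common message only when it contains neither sender, and it then lacks both private messages as well.

\smallskip
\noindent\textbf{Proof:}
Let $r(S)$ be the total rate of the messages held by no node of $S$. It equals $0$, $R_x$, $R_y$ or $R_x+R_y+R_0$, according as $S$ omits neither sender, only $s_x$, only $s_y$, or both. The rates are nonnegative, so by \eqref{eq:rho} the conditions \eqref{eq:main} say exactly that
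\begin{equation}\label{eq:cut}
r(S)\le\delta(S)\quad\text{for every cut } S.
\end{equation}

Assume \eqref{eq:cut}. Let $\F$ have $2^{|V|}$ elements, so that a symbol is $|V|$ bits, and put $N=\lfloor n/|V|\rfloor$. Use each edge $e$ of $G^n$ as $NC(e)$ parallel edges carrying one symbol each. Give message $i$ a length of $\lfloor NR_i\rfloor$ symbols, which is $nR_i-O(1)$ bits. Let $w$ be the concatenation of the messages, and let $U_v$ be spanned by the unit vectors of the coordinates held by $v$. Then $\codim U_S\le Nr(S)\le N\delta(S)$, and $N\delta(S)$ one-symbol edges enter $S$. Lemma~\ref{lem} gives the code.

Conversely, assume the rates are supported, and let $S$ be a cut. Once the messages held in $S$ are fixed, the estimate of a terminal in $S$ is a function of the $n\delta(S)$ bits entering $S$. It is therefore correct for at most $2^{n\delta(S)}$ of the $2^{nr(S)+o(n)}$ equally likely values of the other messages. Since the error probability tends to zero, $r(S)\le\delta(S)$. \qed

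\begin{remark}
For a fixed network the field does not depend on $n$, and every node applies a linear map to $O(n)$ symbols. Encoding and decoding the network code thus take $O(n^2)$ operations, which is low complexity in the sense of \cite{SCM}.
\end{remark}

The theorem in \cite{SCM} is phrased in terms of $G^n$ for sufficiently large $n$. It also holds if this is read strictly, with no loss other than rounding to whole bits.

\begin{corollary}
The conditions \eqref{eq:main} hold if and only if, for all sufficiently large $n$, there is a zero-error code on $G^n$ for messages of $\lfloor nR_i\rfloor$ bits, $i\in\{x,y,0\}$.
\end{corollary}

\noindent\textbf{Proof:}
Such codes imply \eqref{eq:main} by Theorem~\ref{thm}. Now assume \eqref{eq:main}. Split $[0,R_x+R_y+R_0)$ into half-open intervals $I_i$ of lengths $R_i$. For $\theta\in[0,1)$, let $a_i(\theta)$ count the points of $\theta+\mathbb{Z}$ in $I_i$. Then $a_i(\theta)\le\lceil R_i\rceil$ and $\sum_i a_i(\theta)\le\lceil\sum_i R_i\rceil$. As $\rho_G$ is integer valued, the integer rates $a_i(\theta)$ obey the same three bounds as the $R_i$.

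Partition $[0,1)$ into at most four half-open intervals on which all the $a_i$ are constant. Group the time units $j=0,\dots,n-1$ by the interval containing $j/n$. For large $n$, every group has some size $m\ge|V|$. Lemma~\ref{lem}, over $\F_{2^m}$ and with $C(e)$ copies of each edge, delivers $ma_i(\theta)$ bits of message $i$ during that group, where $\theta$ is any point of its interval. The total $\sum_j a_i(j/n)$ is the number of multiples of $1/n$ in $I_i$, which is at least $\lfloor nR_i\rfloor$. \qed

\smallskip
For completeness, we also account for the compression steps of the scheme.

\begin{corollary}
Under \eqref{eq:main}, all terminals can recover $(X^n,Y^n)$ in a fixed time $n+o(n)$ with vanishing error probability, or in expected time $n+o(n)$ with zero error.
\end{corollary}

\noindent\textbf{Proof:}
Use prefix codes with the Shannon lengths $\lceil-\log_2 p(k^n)\rceil$, $\lceil-\log_2 p(x^n|k^n)\rceil$ and $\lceil-\log_2 p(y^n|k^n)\rceil$. A part of rate zero has the empty codeword. The other lengths are always $O(n)$, and by Chebyshev's inequality they are at most $nR_i+n^{2/3}$ with probability tending to one. In that event, for large $n$, the codewords padded with zeros fit into the code of Theorem~\ref{thm} for $n+\lceil n^{3/4}\rceil$ time units. A terminal decodes $K^n$ first, and then $X^n$ and $Y^n$. For zero error, repeat the network code on any remaining bits. The number of runs needed is bounded, and equals one with probability tending to one. \qed

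\subsection{From $2$ sources to $l$ sources}

Let senders $s_1,\dots,s_l$ observe finite sources $X_1,\dots,X_l$, and let $K$ be the part common to all of them, so that $K$ is a function of each $X_j$. Source decomposition now has a message of rate $H(X_j|K)$ at each $s_j$, and a message of rate $H(K)$ held by all senders. Write $s_J=\{s_j:j\in J\}$.

\begin{theorem}\label{thm:l}
On an acyclic network, the $l$-source problem is feasible by source decomposition if and only if
\begin{gather*}
\sum_{j\in J}H(X_j|K)\le\rho_G(s_J),\quad
\emptyset\ne J\subsetneq\{1,\dots,l\},\\
\sum_{j=1}^{l}H(X_j|K)+H(K)\le\rho_G(s_1,\dots,s_l).
\end{gather*}
\end{theorem}

\noindent\textbf{Proof:}
For a cut $S$, the rate $r(S)$ is the left side indexed by $J=\{j:s_j\notin S\}$, or zero if $J$ is empty. The left sides are nondecreasing in $J$, so the conditions are equivalent to \eqref{eq:cut}. The rest of the proof of Theorem~\ref{thm} does not depend on the number of messages. \qed

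\begin{remark}
As we read it, the sufficient condition in \cite[Theorem~3]{SCM} lists only the singletons and the full set. The intermediate sets $J$ cannot be omitted. Let $X_1=X_2$ be a fair bit and $X_3$ an independent fair bit, so that $K$ is constant. Take a single terminal $t$, edges $(s_1,v)$, $(s_2,v)$, $(v,t)$ of capacity $1$, and an edge $(s_3,t)$ of capacity $2$. Routing $X_1$ and $X_3$ solves the multicast problem, and the singleton and full-set inequalities hold. However, $J=\{1,2\}$ requires $2\le1$.
\end{remark}

\subsection{Comparison with other proofs}\label{sec:comp}

The closest coding argument is that of Li, Yeung and Cai \cite{LYC}, see also \cite{YLCZ}. They choose each coding vector outside a family of subspaces indexed by sets of earlier edges, and prove that the resulting code is generic. A separate induction then produces a cut, by enlarging a set of nodes with any node whose space it already spans. Our choice of $f$ and our passage from $S$ to $S\cup\{u\}$ both come from there. Maintaining \eqref{eq:inv} lets the two ideas act in the same step. Genericity then need not be defined or verified, and there is no second induction.

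Inequality \eqref{eq:inv}, for a matroid and with every node a terminal, is the connectivity condition of \cite{DNS}. That paper also deletes an edge and hands an element from its tail to its head, in the tradition of Lov\'asz's proof of Edmonds' branching theorem \cite{Lovasz}. It allows cycles but no coding, and must uncross tight sets to find a suitable edge and element. With coding on an acyclic graph, any edge leaving a node of in-degree zero will do, and submodularity is not needed.

Zeng, Cadambe and M\'edard \cite{ZCM} give a linear coding proof of the max-flow min-cut theorem for acyclic graphs, with one source and one destination. They delete the last edge and merge the codes obtained for two destination sets. Deleting the first edge, as we do, leaves a single smaller problem.

\section{Final Remarks}

The separation theorem of \cite{SCM} follows from one invariant: what a cut still lacks never exceeds the unused capacity entering it. The three inequalities of the theorem state this invariant before any edge is used. Once all edges are used, it states that every terminal can decode.

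The proof does not aim at the best code parameters. Its field has $2^{|V|}$ elements and its choice of $f$ refers to all cuts, whereas the algorithm of \cite{Jaggi} runs in time polynomial in the size of the network and needs a field only about as large as the number of terminals. For a fixed network, the larger field costs a bounded number of bits per block and does not affect the rates.

\end{document}
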